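# Greedy Allocation of Fractional Incentives: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm divides a budget among the users of a social network, who have individual costs and affine adoption probabilities $a_vx_v+b_v$. Umrawal, Bhimaraju, Robson, and Varshney (2026a) state that a discrete greedy algorithm achieves $1-1/e$ of the optimal influence. As printed, this statement is false when the baselines $b_v$ may be positive: a network of 21 users gives the ratio $11/19$. We prove the guarantee for their algorithm when the baselines are zero, and for all affine responses once its selection line is corrected. The proof uses one elementary inequality and its equality case. It needs no differential inequality, discretization, or description of the optimum. The same inequality shows that the worst-case ratio of the uncorrected algorithm is exactly $1/2$.

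## 1. Introduction

Marketing campaigns often offer partial discounts in place of free products. Users differ in how much they cost, how strongly they respond, and how likely they are to adopt with no incentive. Umrawal et al. (2026a) combine these features in the Budgeted Generalized Fractional Influence Maximization (BGFIM) problem. Their Theorem 1 asserts a $(1-1/e)$ guarantee for a greedy algorithm, supported by a proof sketch based on a differential inequality.

The sketch identifies the greedy score with the rate at which spending increases influence. These quantities agree when nobody adopts spontaneously. Otherwise the score gives a user credit for reaching people who would have adopted anyway, and the theorem fails. The printed statement therefore cannot be proved in full. We keep its problem, hypotheses, and constant, and replace the score by the rate that the sketch intends. The analysis then takes a few lines.

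### 1.1. Contributions

1. **A short proof of the guarantee.** Theorem 1 gives the factor $1-1/e$ for the corrected algorithm, for all affine responses, costs, and budgets. With zero baselines, it applies to the original algorithm unchanged.

2. **A counterexample to the printed statement.** Section 5 shows that the correction is needed, even when all users have the same cost and response and the baseline is arbitrarily small.

3. **The exact ratio of the original algorithm.** Theorem 2 shows that its guarantee under arbitrary baselines is $1/2$, and that this is tight.

### 1.2. Organization

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 contains the algorithm and its analysis. Section 5 gives the worst-case networks, and Section 6 concludes.

## 2. Background and Related Literature

The method of shrinking the optimality gap at each greedy step is due to Nemhauser et al. (1978). Its cost-weighted form appears in Khuller et al. (1999) and Sviridenko (2004). The closest classical result is that of Wolsey (1982), who obtains $1-1/e$ for a continuous greedy heuristic under a knapsack constraint. His objectives are piecewise linear and concave, which the BGFIM objective need not be. Perrault et al. (2020) analyze a related greedy method by interpolating between consecutive greedy sets.

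In influence maximization, Kempe et al. (2003) introduced the live-edge representation used below and also considered general marketing strategies. Sun et al. (2020) include spontaneous adopters in the objective for discrete seed selection. Our corrected score applies the same idea to fractional incentives.

For identity responses and unit costs, Umrawal et al. (2026b) obtain $1-1/e$ by first characterizing the fractional optimum through discrete optima. Bhimaraju et al. (2024), the conference precursor of Umrawal et al. (2026a), consider affine responses. We have not examined the proof in that version, and our counterexamples concern the 2026 text. For general monotone continuous submodular objectives, Feldman and Karbasi (2020) obtain $1-1/e-\varepsilon$ with a more elaborate coordinate ascent algorithm.

Our ingredients are classical. Lemma 1 is a form of the first-order bound for multilinear extensions used by Calinescu et al. (2011), proved by the standard threshold coupling. Theorem 2 uses the familiar threshold argument for a factor $1/2$, as in Badanidiyuru et al. (2014). The simplification is that a single lemma both bounds the gap to a fractional optimum and gives the exact gain of each step, whether full or partial. This removes the calculus, the characterization of the optimum, and the separate interpolation step. No result cited above is assumed in the proofs.

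## 3. Model and Problem Formulation

Let $G=(V,E)$ be a directed graph with an influence probability on each edge. In the independent cascade model, each newly active user tries once to activate each inactive out-neighbor. The attempts succeed independently with the given probabilities. Let $\sigma(S)$ be the expected final number of active users from the seed set $S$, and write
$$\sigma(v\mid S)=\sigma(S\cup\{v\})-\sigma(S).$$

Each edge is tried at most once, so its outcome can be drawn in advance. Let $R(v)$ be the set of users reachable from $v$ along successful edges, including $v$, and let $R(S)=\bigcup_{v\in S}R(v)$. Then
$$\sigma(S)=\mathbb E|R(S)|,\qquad \sigma(v\mid S)=\mathbb E|R(v)\setminus R(S)|.$$
Thus $\sigma(v\mid S)$ is nonnegative (*monotonicity*) and cannot increase as $S$ grows (*submodularity*). Also, anyone reached from $X$ but not from $Y$ is reached from some $v\in X\setminus Y$. Hence, for all $X,Y\subseteq V$,
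$$\sigma(X)-\sigma(Y)\le\sum_{v\in X\setminus Y}\sigma(v\mid Y).\tag{1}$$

Each user $v$ has a unit cost $w_v>0$ and a response $f_v(t)=a_vt+b_v$ with $a_v,b_v\ge0$. Each also has an incentive cap $u_v\ge0$ with $f_v(u_v)\le1$. Let $U=\{v:a_v>0\}$. Paying a user outside $U$ has no effect, so we give those users cap zero. An *allocation* is a vector $x$ with $0\le x_v\le u_v$ for all $v$.

**Definition 1 (Influence of an Allocation).** Draw independent thresholds $\theta_v$ uniformly from $(0,1]$, and set
$$Z(x)=\{v:\theta_v\le f_v(x_v)\},\qquad F(x)=\mathbb E\,\sigma(Z(x)).$$

Each user belongs to $Z(x)$ independently with probability $f_v(x_v)$. So $F$ is the objective that Umrawal et al. (2026a) write as $\tilde\sigma$ in their model and as $F$ in their theorem.

**Problem 1 (BGFIM).** Given a budget $k\ge0$, maximize $F(x)$ over allocations satisfying $\langle w,x\rangle\le k$.

Let $y^*$ be an optimal solution. One exists because $F$ is a polynomial and the feasible set is compact.

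General caps cover both conventions in Umrawal et al. (2026a). Their problem restricts incentives to $[0,1]$, while their algorithm pays up to the *saturation caps*
$$u_v=f_v^{-1}(1)=(1-b_v)/a_v\qquad(v\in U),$$
which may exceed 1. Saturation caps are the largest possible. A guarantee against their optimum therefore also holds against the optimum under any smaller caps.

## 4. The Greedy Algorithm and Its Guarantees

Let $y$ be the current allocation and $S$ the set of users already selected. We consider two scores:
$$s_v(S)=\frac{a_v}{w_v}\,\sigma(v\mid S),\qquad\qquad r_v(y)=\frac{a_v}{w_v}\,\mathbb E\,\sigma\bigl(v\mid Z(y)\setminus\{v\}\bigr).$$
The first is the score of Umrawal et al. (2026a). The second replaces $S$ by the other users who actually become seeds, paid or unpaid. Both scores are nonnegative. Write $t^+=\max\{t,0\}$.

**Lemma 1 (Value of Additional Spending).** *For any allocations $x$ and $y$,*
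$$F(x)-F(y)\le\sum_{v\in V}r_v(y)\,w_v\,(x_v-y_v)^+.$$
*Equality holds if $x$ is obtained from $y$ by raising one coordinate.*

*Proof.* Use the same thresholds for $X=Z(x)$ and $Y=Z(y)$. By (1),
$$\sigma(X)-\sigma(Y)\le\sum_{v\in V}\mathbf 1\{f_v(y_v)<\theta_v\le f_v(x_v)\}\;\sigma(v\mid Y\setminus\{v\}).$$
If $x$ raises just one coordinate of $y$, then $X$ is $Y$ with at most one user added, and this is an equality. In each term, the indicator depends only on $\theta_v$ and has mean $a_v(x_v-y_v)^+$. The other factor is independent of $\theta_v$. Taking expectations proves both claims. ∎

> **Algorithm 1. Discrete Greedy for Problem 1**
>
> 1. Set $y\gets0$ and $S\gets\emptyset$.
> 2. While $\langle w,y\rangle<k$ and $S\ne U$, repeat lines 3–5.
> 3. Choose $v\in U\setminus S$ with the largest score, breaking ties arbitrarily.
> 4. Set $y_v\gets\min\{u_v,\ (k-\langle w,y\rangle)/w_v\}$.
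> 5. Set $S\gets S\cup\{v\}$.
> 6. Return $y$.

**Algorithm Description.** The *original algorithm* uses the score $s_v(S)$ and saturation caps. This is Algorithm 1 of Umrawal et al. (2026a), skipping users with $a_v=0$, for whom $f_v^{-1}(1)$ is undefined. The *corrected algorithm* uses the score $r_v(y)$ and allows any caps.

**Termination.** A selected user receives less than the cap only if the budget runs out. Hence, at the start of every iteration, all users outside $U\setminus S$ are at their caps. If money is left at the end, then everyone is at the cap, and the output is optimal by Lemma 1. It is also optimal if $k=0$. In the proofs below we may therefore assume that exactly $k>0$ is spent.

**Theorem 1 (The $1-1/e$ Guarantee).** *For all affine responses with $a_v,b_v\ge0$, and all costs, caps, and budgets, the output $y$ of the corrected algorithm satisfies*
$$F(y)\ge\left(1-\frac1e\right)F(y^*).$$
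*If every $b_v$ is zero, the same holds for the original algorithm.*

*Proof.* Consider an iteration that starts from the allocation $z$, selects a user of score $\rho$, and spends $c$. Let $\Delta=F(y^*)-F(z)\ge0$ be the current gap. Only users in $U\setminus S$ can have $y^*_v>z_v$, and their scores are at most $\rho$. Lemma 1 gives
$$\Delta\le\rho\,\langle w,y^*\rangle\le\rho k.$$
By the equality case of the lemma, the iteration gains exactly $\rho c$. The new gap is therefore
$$\Delta-\rho c\le(1-c/k)\,\Delta\le e^{-c/k}\Delta.$$
The amounts $c$ sum to $k$, and the initial gap is at most $F(y^*)$. So the final gap is at most $F(y^*)/e$.

With zero baselines and saturation caps, $Z(z)=S$ at the start of every iteration. Then $r_v(z)=s_v(S)$ for all $v\notin S$, and the two algorithms coincide. ∎

This completes the proof of the main guarantee. The next result determines what the original algorithm achieves when baselines may be positive.

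**Theorem 2 (Exact Ratio of the Original Algorithm).** *For all affine responses with $a_v,b_v\ge0$, the output $y$ of the original algorithm satisfies $F(y)\ge\frac12F(y^*)$. No larger constant is valid.*

*Proof.* Suppose iteration $i=1,\dots,m$ selects $v_i$ with score $\rho_i$ and spends $c_i=w_{v_i}y_{v_i}$. Let $S_i=\{v_1,\dots,v_i\}$, with $S_0=\emptyset$. The greedy choice and submodularity give $\rho_i\ge s_{v_m}(S_{i-1})\ge\rho_m$.

Let $z$ be the allocation before the last iteration. Since $Z(z)\supseteq S_{m-1}$, submodularity gives $r_v(z)\le s_v(S_{m-1})\le\rho_m$ for all $v\in U\setminus S_{m-1}$. By Lemma 1 and monotonicity,
$$F(y^*)\le F(z)+k\rho_m\le F(y)+k\rho_m.\tag{2}$$

Under $y$, the users in $S_{m-1}$ are seeds with probability 1, and $v_m$ is a seed with probability $f_{v_m}(y_{v_m})$. Monotonicity and $f_v(t)\ge a_vt$ give
$$
\begin{aligned}
F(y)&\ge\sigma(S_{m-1})+f_{v_m}(y_{v_m})\,\sigma(v_m\mid S_{m-1})\\
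&=\sum_{i=1}^m f_{v_i}(y_{v_i})\,\sigma(v_i\mid S_{i-1})\ \ge\ \sum_{i=1}^m c_i\rho_i\ \ge\ k\rho_m.
\end{aligned}
$$
Together with (2), this yields $F(y^*)\le2F(y)$. Section 5.2 proves tightness. ∎

**Time Complexity.** Both algorithms make $O(|V|^2)$ score evaluations. To sample the expectation in $r_v(y)$, draw the thresholds and edge outcomes and count $R(v)\setminus R(Z(y)\setminus\{v\})$. This takes $O(|V|+|E|)$ time, the same worst-case bound as one cascade simulation for the original score.

## 5. Worst-Case Instances

In this section, every edge has probability 1, every cost is 1, and $k=1$. Every user satisfies $a_v>0$ and $a_v+b_v=1$, so the saturation caps equal 1. The examples thus apply under both conventions of Section 3, and their values do not depend on how ties are broken.

### 5.1. A Counterexample with 21 Users

User $p$ points to ten followers, each with response $0.1t+0.9$. User $q$ points to nine other followers. These nine followers, as well as $p$ and $q$, have response $t$. There are no other edges.

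| User $v$ | Original score $s_v(\emptyset)$ | Corrected score $r_v(0)$ | Influence if $v$ gets the whole budget |
|---|---|---|---|
| $p$ | $11$ | $1+10(0.1)=2$ | $11$ |
| $q$ | $10$ | $10$ | $10+10(0.9)=19$ |

Every follower has score at most 1. The original algorithm therefore spends the whole budget on $p$, and
$$\frac{F(y)}{F(y^*)}\le\frac{11}{19}<0.58<1-\frac1e.$$
This contradicts Theorem 1 of Umrawal et al. (2026a). It also locates the error in the sketch: the score of $p$ is 11, but spending on $p$ increases $F$ at rate 2. Measuring influence above $F(0)=9$ would not rescue the statement, since the ratio would then be at most $2/10$.

### 5.2. Tightness with Identical Responses

Fix $0<\beta<1$ and give every user the response $(1-\beta)t+\beta$. Take $h$ hubs, each pointing to the same $\ell+1$ followers. Add a user $q$ pointing to $\ell$ other followers.

The initial scores are $(1-\beta)(\ell+2)$ for a hub, $(1-\beta)(\ell+1)$ for $q$, and $1-\beta$ for a follower. The original algorithm spends the whole budget on one hub. Each follower of $q$ then adopts with probability at most $2\beta$, so
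$$F(y)\le(h+1)+(\ell+1)+2\beta\ell.$$

Paying $q$ instead activates $q$ and its $\ell$ followers. The other $\ell+1$ followers still adopt whenever some hub is a seed. Hence
$$F(y^*)\ge(\ell+1)\bigl(2-(1-\beta)^h\bigr).$$

As $\ell\to\infty$ and then $h\to\infty$, the ratio of these bounds tends to $\frac12+\beta$. The printed guarantee therefore fails for every common baseline $0<\beta\le0.1$. Letting $\beta\to0$ completes the proof of Theorem 2. ∎

## 6. Conclusion

### 6.1. Summary

The $1-1/e$ guarantee for BGFIM follows from one inequality, provided that the greedy score accounts for spontaneous adopters. The original score does so when all baselines are zero. Under arbitrary baselines, its worst-case ratio is exactly $1/2$.

### 6.2. Limitations

With positive baselines, Theorem 1 concerns the corrected algorithm, and Section 5 shows that it cannot hold for the printed one. Like the original statement, our guarantees assume exact scores and do not account for Monte Carlo error.

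### 6.3. Future Steps

Our examples are worst cases. Comparing the two scores on real networks would show how much the correction matters in practice.
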